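# Six degrees of separation: minimax rates for modified treatment policies under network interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Balkus, Delaney and Hejazi (2024) estimate the effects of modified treatment policies in a network model whose errors may be dependent up to distance two. They state that estimation succeeds at rate $K_{\max}/\sqrt n$ whenever the maximum degree satisfies $K_{\max}^2/n\to0$. We determine the minimax risk in this model for an additive shift, with summaries formed from a unit's own value and its neighbors' sum, bounded outcomes, a bounded density ratio, and known nuisance functions. On every undirected network whose components have at least three units, the risk is within a factor of 32 of a semidefinite program determined by the pairs of units at distance at most *six*. Its worst case is of order $\min(1,K_{\max}^6/n)$, so the sharp degree threshold is $n^{1/6}$ rather than $n^{1/2}$. No estimator is uniformly consistent on networks of diameter at most six. If errors arise from independent shocks shared within distance two, the threshold is $n^{1/4}$. Both thresholds are attained with one binary covariate and structural equations that do not vary with $n$.

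## 1. Introduction

An investigator who observes a single network may wish to know how the average outcome would respond if every unit's exposure were raised by a fixed amount. Whether the data can answer this depends on how much independent information the network holds.

An **induced modified treatment policy** (MTP), introduced by Balkus, Delaney and Hejazi (2024; henceforth BDH), formalizes the question. It alters the natural value of each exposure and then recomputes the neighborhood summaries that drive the outcomes. Inference in BDH rests on their Theorem 1, carried over from Ogburn et al. (2024). For a bounded estimating function and $K_{\max}^2/n\to0$, it asserts a normal limit at a rate $\sqrt{C_n}$ with $C_n\ge n/K_{\max}^2$.

The exponent two counts the units within distance two. An MTP, however, keeps the natural exposures of a unit's neighbors, and these depend on covariates two steps away. The covariates may in turn be dependent over two further steps. Dependence between counterfactual outcomes can therefore extend to distance $2+2+2=6$.

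One might expect this count to be wasteful. A shock shared by a group of diameter two reaches only about $K_{\max}^4$ outcomes. In addition, errors must be identically distributed, all units obey the same equations, and information passes only through sums. We show that the count is nevertheless exact, network by network.

**Contributions.** We work with an additive shift, sum summaries, bounded outcomes and a bounded density ratio, on undirected networks with no component of fewer than three units.

1. We characterize the minimax risk with known nuisances on each such network, up to a factor of 32 (Theorem 1). The main step is to recover an arbitrary process of range six, with arbitrarily small error, from two rounds of neighbor sums of errors of range two.
2. We deduce that the worst-case risk is of order $\min(1,K_{\max}^6/n)$ (Corollary 1). The rate stated by BDH therefore fails under their assumptions, and no other estimator achieves it.
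3. We show that the worst-case exponent is four for errors built from local shocks, and we attain the exponents four and six with fixed equations and one binary covariate (Theorem 2).

The lower bounds continue to hold when nuisances must be estimated. The upper bounds assume that a nuisance is known.

**Outline.** Section 2 gives the model and related work. Section 3 states the main theorems, and Section 4 applies them to particular networks. Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2. Background

Let $\mathbf F$ be the adjacency matrix of a simple undirected graph on $[n]=\{1,\dots,n\}$. Throughout, **every connected component has at least three units**. Write $F_i$ for the neighbors of $i$ and $B_t(i)$ for the units within distance $t$ of $i$.

A random vector indexed by units has *range $t$* if its restrictions to $S$ and $T$ are independent whenever $\operatorname{dist}(S,T)>t$. We write $\asymp$ for equality up to absolute constants and $\Phi$ for the standard normal distribution function, and we set $\operatorname{sgn}(0)=0$.

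### 2.1 Induced Modified Treatment Policies

The data $(\mathbf L,\mathbf A,\mathbf Y)$ follow the structural causal model of BDH,

$$
L_i=f_L(\varepsilon_{L_i}),\qquad A_i=f_A(L_i^s,\varepsilon_{A_i}),\qquad Y_i=f_Y(A_i^s,L_i^s,\varepsilon_{Y_i}),\tag{1}
$$

with continuous scalar exposures. We use the summaries from their experiments and also record the degree:

$$
L_i^s=\Big(L_i,\sum_{j\in F_i}L_j,|F_i|\Big),\qquad A_i^s=\Big(A_i,\sum_{j\in F_i}A_j\Big).
$$

The policy is $d(a)=a+1$, which induces $A_i^{s\circ d}=A_i^s+(1,|F_i|)$. With $m(a^s,l^s)=\mathbb E f_Y(a^s,l^s,\varepsilon_{Y_i})$, the counterfactual mean is

$$
\psi_n=\frac1n\sum_{i=1}^n\mathbb E\,m(A_i^{s\circ d},L_i^s).
$$

**Assumption 1 (Local dependence).** The vectors $\boldsymbol\varepsilon_L,\boldsymbol\varepsilon_A,\boldsymbol\varepsilon_Y$ are mutually independent. Each has range two and identically distributed entries. Covariances between entries are nonnegative whenever they exist.

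BDH phrase independence beyond distance two for pairs of units. We impose it on sets, which shrinks the model and strengthens our lower bounds.

**Assumption 2 (Boundedness and overlap).** We have $|f_Y|\le1$. For each $i$, the law of $(A_i^{s\circ d},L_i^s)$ is at most 9 times the law of $(A_i^s,L_i^s)$.

As in BDH, let $r$ be the density ratio between these two laws after each is averaged over $i$. Then $r\le9$, so weak overlap plays no part in what follows.

The four identification assumptions of BDH all hold. Assumption 2 gives summary positivity, and (1) with Assumption 1 gives no unmeasured confounding. The shift is smoothly invertible, and the summary has coarea $\sqrt{|F_i|}>0$. Their Jacobian weight equals one, so their one-step estimator with working nuisances $\bar m,\bar r$ is

$$
\hat\psi_n^{\rm OS}=\frac1n\sum_{i=1}^n\Big[\bar r(A_i^s,L_i^s)\{Y_i-\bar m(A_i^s,L_i^s)\}+\bar m(A_i^{s\circ d},L_i^s)\Big].\tag{2}
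$$

### 2.2 Limits of Inference Under Network Dependence

Model (1) descends from van der Laan (2014), who considered independent errors and bounded degrees. Ogburn et al. (2024) allowed growing degrees and errors dependent up to distance two. Their work and BDH are the closest to ours. We know of no earlier matching upper and lower bounds in this model.

Kandiros, Harshaw and Sävje (2026) and Karwa and Airoldi (2026) prove minimax bounds for network experiments in which the investigator chooses the design. The former bound the risk for the global treatment effect through the two-hop graph. In our setting the exposure law belongs to nature and enters the estimand. Aronow, Crawford and Zubizarreta (2016) and Park and Jung (2026) study inference when a dependency graph for the observations is given. Our task is to find which dependence the structural model can actually produce.

We borrow three ideas. The program (3) below is a variant of the theta function of Lovász (1979). Hiding a value among variables that separately reveal nothing is secret sharing (Shamir, 1979), and related modular constructions give pairwise independent counterexamples to the central limit theorem (Janson, 1988). Our bound for shared shocks is a variance version of the read-$k$ principle (Gavinsky et al., 2015). It is also known that finite range is weaker than being a local function of independent inputs; see Holroyd and Liggett (2016).

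## 3. Methodology

Let $\mathcal M(\mathbf F)$ be the set of laws satisfying (1) and Assumptions 1–2. Let $\mathcal M(\mathbf F;m,r)$ be those with nuisances $m$ and $r$. The minimax risk with known nuisances is

$$
R(\mathbf F)=\sup_{m,r}\ \inf_{\hat\psi}\ \sup_{\mathsf P\in\mathcal M(\mathbf F;m,r)}\mathbb E_{\mathsf P}(\hat\psi-\psi_n)^2 .
$$

An elementary example already shows that this problem has more long-range dependence than $K_{\max}^2/n$ suggests.

**Example 1 (Gaussian covariates, linear exposure).** Let $\mathbf F$ be $K$-regular with girth at least seven. Take independent $\xi_j\sim N(\theta,1)$ and standard Cauchy $\varepsilon_{A_j}$, and set

$$
L_i=K^{-1/2}\sum_{j\in F_i}\xi_j,\qquad A_i=\sum_{j\in F_i}L_j+\varepsilon_{A_i},\qquad Y_i=\tanh\Big(K^{-1}\sum_{j\in F_i}A_j\Big).
$$

Assumptions 1–2 hold. If only $\theta$ is unknown, every estimator has worst-case mean squared error at least $c\min(1,K^3/n)$ for an absolute $c>0$ (Section S4). There are $K$-regular graphs of girth eight with $n\le2K^3$ for infinitely many $K$ (Benson, 1966). Along these graphs $K^2/n\to0$, yet the risk stays bounded away from zero.

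### 3.1 The Minimax Risk on a Given Network

Define

$$
\tau_t(\mathbf F)=\max\Big\{\frac1{n^2}\sum_{i,j}\Sigma_{ij}:\ \Sigma\succeq0,\ \ \Sigma_{ii}=1,\ \ \Sigma_{ij}=0\text{ if }\operatorname{dist}(i,j)>t\Big\}.\tag{3}
$$

This number lies in $[1/n,1]$ and can be computed from the network before any data are collected.

**Theorem 1 (Minimax risk).** *Under Assumptions 1–2, on every network whose components have at least three units,*

$$
\tfrac1{32}\,\tau_6(\mathbf F)\le R(\mathbf F)\le\tau_6(\mathbf F).
$$

*Moreover:*

*(a) The lower bound is witnessed by two laws that share $f_L,f_A,f_Y,m,r$ and all marginal error laws. Both have $\mathbb EY_i=0$ for every $i$. Any estimator satisfies $\mathsf P(|\hat\psi-\psi_n|\ge0.3\sqrt{\tau_6})\ge0.15$ under one of them.*

*(b) If $|\bar m|\le1$ and $0\le\bar r\le9$ are fixed functions and at least one is correct, then (2) has mean squared error at most $361\,\tau_6$.*

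*(c) If all degrees are at least two, the risk in the submodel with constant $L_i$ lies between $\tau_4/32$ and $\tau_4$.*

By (a), the lower bound also holds for the population intervention effect $\psi_n-n^{-1}\sum_i\mathbb EY_i$. By (b), the estimator of BDH with a correct nuisance is rate-optimal, although its rate differs from the stated one. By (c), dependence among the natural exposures alone reaches distance four, even with no covariates.

**Remark 1.** Suppose Assumption 1 is weakened to independence of *pairs* at distance greater than two. The same proof then gives $R(\mathbf F)\ge1/32$ on all our networks, even a path (Section S2).

### 3.2 Restricted Errors and Fixed Structural Equations

Call the errors *shock-generated* if there are independent variables $\xi_C$, indexed by sets $C$ of units at pairwise distance at most two, such that the errors of unit $i$ are functions of $(\xi_C:C\ni i)$. This describes latent traits shared among friends, and it includes Example 1.

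The structural equations that prove Theorem 1 depend on the network. For the worst case, one fixed set of equations is enough. Let $N_i$ be the integer-valued Cauchy-type noise of Lemma 2, and let $V_i$ be uniform on $(0,1)$. For $L_i\in\{0,1\}$ and $Y_i\in\{-1,1\}$, set

$$
\begin{gathered}
g_i=\sum_{j\in F_i}L_j \bmod 2,\qquad A_i=N_i+\frac{g_i+V_i/|F_i|}{2},\\
m(A_i^s,L_i^s)=\operatorname{sgn}(\lfloor A_i\rfloor)\,(-1)^{\lfloor2\sum_{j\in F_i}A_j\rfloor}.
\end{gathered}\tag{4}
$$

**Theorem 2 (The exponents two, four and six).** *Suppose Assumptions 1–2 hold and the nuisances are known.*

*(a) The minimax risk is at most $(K_{\max}^2+1)/n$ for mutually independent errors, and at most $(K_{\max}^2+1)^2/n$ for shock-generated errors.*

*(b) For every even $q\ge2$ and integer $J\ge1$, there is a network with $K_{\max}\le17q$ and $4Jq^4\le n\le44Jq^4$ on which the minimax risk for shock-generated errors is at least $10^{-4}/J$.*

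*(c) For the same $q$ and $J$, there is a network with $K_{\max}\le17q$ and $Jq^6\le n\le11Jq^6$ on which the minimax risk is at least $10^{-4}/J$.*

*The laws in (b) and (c) all obey (4). In them, each $L_i$ is a fair bit, and the exposure and outcome errors are independent across units.*

The bounds in (b) and (c) are at least constant multiples of $K_{\max}^4/n$ and $K_{\max}^6/n$, respectively. So for shock-generated errors, uniform consistency over networks holds if $K_{\max}=o(n^{1/4})$ and can fail at $K_{\max}\asymp n^{1/4}$. For independent errors and known nuisances, the rate stated by BDH is a valid upper bound.

## 4. Results: Rates on Particular Networks

### 4.1 Small-World and Worst-Case Networks

**Corollary 1.** *In the setting of Theorem 1:*

*(a) If $s$ units are at pairwise distance at most six, then $R(\mathbf F)\ge(s/n)^2/32$. In particular, $R(\mathbf F)\ge1/32$ when the diameter is at most six.*

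*(b) For $K\ge2$ and $n\ge3$, the largest risk over $n$-unit networks with $K_{\max}\le K$ is $\asymp\min(1,K^6/n)$.*

*(c) Let $\mathbf F$ be Erdős–Rényi with mean degree $n^\alpha$, where $0<\alpha<1$. If $\alpha<1/6$, then $R(\mathbf F)\to0$ in probability. If $\alpha>1/6$, then $R(\mathbf F)\ge1/32$ with probability tending to one.*

The threshold $n^{1/6}$ therefore also governs typical random networks. The next result shows that on networks of small diameter, a valid interval must be wide even when the errors happen to be independent.

**Corollary 2 (No adaptation).** *Suppose $\mathbf F$ has diameter at most six. There are nuisances $m,r$ and a law $\mathsf P_0\in\mathcal M(\mathbf F;m,r)$ with mutually independent errors such that the following holds. Every interval with 95% coverage throughout $\mathcal M(\mathbf F;m,r)$ has length at least $0.2$ with $\mathsf P_0$-probability at least $0.85$.*

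For comparison, the variance estimator of BDH sums only over pairs within distance two. It is therefore $O(K_{\max}^2/n)$ whenever the estimating function is bounded.

### 4.2 Spatial and Tree-Like Networks

**Corollary 3.** *Every network satisfies*

$$
\min_i|B_3(i)|\le n\,\tau_6(\mathbf F)\le\max_i|B_6(i)|.
$$

*If $\mathbf F$ is $K$-regular with $K\ge2$ and girth at least 19, then in the setting of Theorem 1, $R(\mathbf F)\asymp K^3/n$.*

In a spatial network whose balls of radius three and six all have size of order $K$, the risk is thus of order $K/n$. Networks of the same degree can have risk $K/n$, $K^3/n$ or $K^6/n$.

## 5. Discussion

In the model studied here, the difficulty of estimating an induced MTP effect is set by the pairs of units within six steps of each other. The condition $K_{\max}^2/n\to0$ is too strict for slowly expanding spatial networks and too weak for small-world networks. On the latter, inference requires a stronger assumption, such as shock-generated or independent errors.

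Our lower bounds concern the marginal mean $\psi_n$. With the true $m$, the residual terms in (2) are uncorrelated beyond distance two, so the longer-range dependence enters through the plug-in term. We therefore make no claim against the covariate-conditional estimands of Ogburn et al. (2024) under an investigator-specified exposure law.

Two limitations remain. Our upper bounds do not include the cost of learning the nuisances. The exponents four and six are also attained with discontinuous structural equations, whereas our smooth example gives three. We leave open the sharp exponent under smoothness or monotonicity restrictions.

---

# Supplementary Material

## S1. Proof preliminaries

We use Le Cam's two-point bound in the following form. Suppose two data laws have total variation distance at most $t$, and their parameters differ by at least $2a$. Then every estimator satisfies

$$
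\max\mathbb E(\hat\psi-\psi_n)^2\ge a^2(1-t),\qquad \max\mathsf P(|\hat\psi-\psi_n|\ge a)\ge(1-t)/2,\tag{5}
$$

with maxima over the two laws. Indeed, the two squared errors sum to at least $2a^2$, and at least one absolute error is $a$ or more. Integrating these facts against the minimum of the two densities gives (5).

The first lemma shortens the range of an arbitrary process. Fix $\rho\in\{1,2\}$ and put $M=(I+2\mathbf F)^\rho$. Then $M_{kv}>0$ exactly when $v\in B_\rho(k)$, and $\det M$ is odd. Choose an odd prime $p$ larger than $|\det M|$ and all entries of $M$. Over $\mathbb F_p$, the matrix $M$ is invertible and has the same nonzero pattern.

Let $X$ be a random vector in $\mathbb F_p^n$. Given $X$, draw the columns of $U\in\mathbb F_p^{n\times n}$ independently, with column $k$ uniform subject to

$$
\sum_vM_{kv}U_{vk}=X_k .
$$

Unit $v$ receives the row $U_v$.

**Lemma 1 (Range reduction).** *Suppose $|B_\rho(k)|\ge3$ for all $k$.*

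*(a) Whatever the law of $X$, the rows $U_v$ are uniform on $\mathbb F_p^n$ and pairwise independent.*

*(b) If $X$ has range $2\rho+2$, then $(U_v)_{v\in[n]}$ has range two.*

*(c) For each $i$ we have $(MU)_{ii}=X_i$. The entries $(MU)_{ik}$ with $k\ne i$ are independent, uniform, and independent of $X$.*

*Proof.* For $D\subseteq[n]$, put $D^\circ=\{k:B_\rho(k)\subseteq D\}$. Condition on $X$.

If $k\notin D^\circ$, the constraint on column $k$ involves a coordinate outside $D$. The restriction of that column to $D$ is therefore uniform. If $k\in D^\circ$, the restriction has density $p\,\mathbb I\{(Mu)_{kk}=X_k\}$ with respect to the uniform law. Averaging over $X$, the rows in $D$ have density

$$
p^{|D^\circ|}\ \mathsf P\big(X_k=(Mu)_{kk}\text{ for all }k\in D^\circ\big).\tag{6}
$$

If $|D|\le2$, then $D^\circ$ is empty, which proves (a).

For (b), let $\operatorname{dist}(S,T)\ge3$. Balls are connected, so $(S\cup T)^\circ=S^\circ\cup T^\circ$. Suppose some $k\in S^\circ$ and $l\in T^\circ$ were within distance $2\rho+2$. Then $B_\rho(k)\subseteq S$ and $B_\rho(l)\subseteq T$ would be within distance two, a contradiction. Hence $X_{S^\circ}$ and $X_{T^\circ}$ are independent, and (6) for $S\cup T$ is the product of (6) for $S$ and for $T$.

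For (c), rows $i$ and $k$ of $M$ are linearly independent. The linear form given by row $i$ is thus uniform on every level set of the form given by row $k$. Since the columns are independent given $X$, the claim follows. ∎

The second lemma supplies noise that keeps overlap bounded at every degree.

**Lemma 2 (Exposure noise).** *Let $N_1,N_2,\dots$ be independent and integer-valued, with characteristic function $e^{-|t|}$ on $[-\pi,\pi]$. Let $\pi_k$ be the mass function of a sum of $k$ of them. Then*

$$
\frac{\pi_k(z-k)}{\pi_k(z)}<3\ \ (z\in\mathbb Z),\qquad\mathbb E\operatorname{sgn}(N_1)=0,\qquad\kappa:=\mathbb E\operatorname{sgn}(N_1+1)>0.47 .
$$

*If $\mathbf A=\mathbf N+\mathbf Z$ with $\mathbf N$ independent of $(\mathbf Z,\mathbf L)$, the overlap condition of Assumption 2 holds.*

*Proof.* The Fourier coefficients of $e^{-k|t|}$ are

$$
\pi_k(z)=\frac{k\{1-(-1)^ze^{-k\pi}\}}{\pi(k^2+z^2)} .
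$$

They are positive and symmetric, and they sum to one, so this law exists. Furthermore,

$$
\frac{\pi_k(z-k)}{\pi_k(z)}\le\coth(\pi/2)\,\sup_x\frac{1+x^2}{1+(x-1)^2}=\coth(\pi/2)\,\frac{3+\sqrt5}2<3 .
$$

By symmetry, $\kappa=\pi_1(0)+\pi_1(1)=(3-e^{-\pi})/(2\pi)>0.47$.

Finally, condition on $(\mathbf Z,\mathbf L)$. The policy shifts the independent variables $N_i$ and $\sum_{j\in F_i}N_j$ by $1$ and $|F_i|$. The shifted conditional law is therefore at most 9 times the unshifted one. Integrating over $(\mathbf Z,\mathbf L)$ preserves this inequality. ∎

In Sections S2 and S3, the $N_i$ are as in Lemma 2, and $V_i$ and $\varepsilon_{Y_i}$ are uniform on $(0,1)$. These variables are independent of each other and of all other randomness. Unless stated otherwise, $\varepsilon_{A_i}=N_i+V_i$, which determines both summands. Given a function $m$ with $|m|\le1$, we set $Y_i=1$ if $\varepsilon_{Y_i}\le\{1+m(A_i^s,L_i^s)\}/2$, and $Y_i=-1$ otherwise.

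## S2. Proof of Theorem 1

**Upper bounds.** The $i$th term of (2) depends only on errors in $B_2(i)$. If $\operatorname{dist}(i,j)>6$, then $B_2(i)$ and $B_2(j)$ are at distance at least three, so terms $i$ and $j$ are independent.

Suppose the terms are bounded by $H$. Divide their covariance matrix by $H^2$ and raise its diagonal to one. The result is feasible in (3), so their average has variance at most $H^2\tau_6$.

Let $\bar{\mathsf P}$ be the average law of $(A_i^s,L_i^s)$. The bias of (2) is $\int(\bar r-r)(m-\bar m)\,d\bar{\mathsf P}$, which vanishes if either working nuisance is correct. Taking $H=19$ proves (b). Taking $\bar m=m$, $\bar r=0$ and $H=1$ gives $R\le\tau_6$. With constant covariates, $B_1(i)$ replaces $B_2(i)$, and the bound becomes $\tau_4$.

**Lower bound, step 1: realizing a process of range six.** Apply Lemma 1 with $\rho=2$ to any $X$ of range six. Its hypothesis holds because each component has at least three units. Take $p$ large enough that $\lambda:=(1-2/p)^{n-1}\ge0.99$.

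Encode $u\in\mathbb F_p^n$, with entries represented in $\{0,\dots,p-1\}$, as the integer

$$
\langle u\rangle=\sum_{k=1}^nu_k(np)^{k-1}<Q:=(np)^n .
$$

Adding fewer than $n$ codes produces no carries in base $np$. Hence there is a single function $\Gamma$ such that, for any vector $u$ and any collection of fewer than $n$ vectors $u^{(j)}$,

$$
\Gamma\Big(\langle u\rangle,\sum_j\langle u^{(j)}\rangle\Big)=\Big\langle u+2\sum_ju^{(j)}\Big\rangle .
$$

Define

$$
L_i=\varepsilon_{L_i}=\langle U_i\rangle,\qquad W_i=\Gamma\Big(L_i,\sum_{j\in F_i}L_j\Big),\qquad A_i=N_i+\frac{W_i+V_i/n}{nQ}.\tag{7}
$$

Thus $W_i$ encodes row $i$ of $(I+2\mathbf F)U$. Assumption 1 holds by Lemma 1(a,b), and overlap holds by Lemma 2.

Each $A_j$ has fractional part less than $1/n$. The integer parts of the two coordinates of $A_i^s$ are therefore $N_i$ and $\sum_{j\in F_i}N_j$. Multiplying the two fractional parts by $nQ$ and rounding down gives $W_i$ and $\sum_{j\in F_i}W_j$. Applying $\Gamma$ to this pair recovers row $i$ of $MU$. The decoding rule is the same for every unit.

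For $y\in\mathbb F_p^n$, define $b(y)\in\{-1,0,1\}$ as follows. If exactly one entry of $y$ belongs to $\{-1,1\}$, let $b(y)$ be that entry. Otherwise let $b(y)=0$. Using the decoding rule, define

$$
m(A_i^s,L_i^s)=\operatorname{sgn}(N_i)\,b\big((MU)_i\big),
$$

and set $m=0$ at arguments that cannot be decoded.

The policy leaves fractional parts unchanged. By Lemma 1(c), $\mathbb E\,b((MU)_i)=\lambda\{\mathsf P(X_i=1)-\mathsf P(X_i=-1)\}$; the case $X_i\notin\{-1,1\}$ contributes zero by symmetry. Hence

$$
\mathbb EY_i=0,\qquad\psi_n=\frac{\kappa\lambda}n\sum_i\{\mathsf P(X_i=1)-\mathsf P(X_i=-1)\}.\tag{8}
$$

The integer parts $(y,z)$ of $A_i^s$ are independent of its fractional parts and $L_i^s$ jointly. So at degree $k$,

$$
r=\frac{\pi_1(y-1)}{\pi_1(y)}\cdot\frac{\pi_k(z-k)}{\pi_k(z)} .
$$

Neither the structural equations, the marginal error laws, $m$ nor $r$ depends on the law of $X$. The data are generated from $X$ by a fixed Markov kernel.

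**Lower bound, step 2: two hypotheses.** Let the unit vectors $v_1,\dots,v_n$ have a Gram matrix attaining $\tau_6$. Let $e$ be the unit vector in the direction of $\sum_iv_i$, and put $h_i=v_i^\top e$. Then $\sum_ih_i=n\sqrt{\tau_6}$.

Keeping $e$ fixed, replace $v_i$ by $-v_i$ whenever $h_i<0$. Orthogonality is preserved, and now $h_i\in[0,1]$ with $\sum_ih_i\ge n\sqrt{\tau_6}$.

Under $\mathsf P_\pm$, draw $\xi\sim N(\pm e,I)$ and set $X_i=\operatorname{sgn}(v_i^\top\xi)$. Sets of units at distance greater than six have orthogonal spans, so $X$ has range six.

Let $\gamma=2\Phi(1)-1\in(0.682,0.683)$. By concavity of $\Phi$ on $[0,1]$,

$$
\mathbb E_+X_i=-\mathbb E_-X_i=2\Phi(h_i)-1\ge\gamma h_i .
$$

By (8), the two parameters differ by at least $2\kappa\lambda\gamma\sqrt{\tau_6}$. The two laws of $\xi$ have total variation distance $\gamma$, which bounds the distance between the data laws. Now (5) gives

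$$
R(\mathbf F)\ge(\kappa\lambda\gamma)^2(1-\gamma)\,\tau_6>\tau_6/32 .
$$

Since $\kappa\lambda\gamma>0.3$ and $(1-\gamma)/2>0.15$, part (a) follows too.

**Lower bound in (c).** Use $\rho=1$, which Lemma 1 allows because all degrees are at least two. Take $L_i=0$ and $W_i=\langle U_i\rangle$. Let $\varepsilon_{A_i}=A_i$ be given by the last formula in (7). When $X$ has range four, these errors are identically distributed, pairwise independent and of range two. The decoding rule again recovers row $i$ of $MU$, so both steps apply with $\tau_4$. ∎

For Remark 1, Lemma 1(a) gives pairwise independence for every law of $X$. We may therefore take all $v_i$ equal in step 2.

## S3. Proof of Theorem 2

**Part (a).** The average of $\phi_i=m(A_i^{s\circ d},L_i^s)$ is unbiased. Suppose the $\phi_i$ are functions of independent inputs, and each input enters at most $k$ of them. Reveal the inputs one at a time, and let $\Delta_\alpha\phi_i$ be the resulting martingale differences. Such a difference vanishes unless input $\alpha$ enters $\phi_i$. By orthogonality and Cauchy–Schwarz,

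$$
\operatorname{Var}\sum_i\phi_i=\sum_\alpha\mathbb E\Big(\sum_i\Delta_\alpha\phi_i\Big)^2\le k\sum_i\operatorname{Var}\phi_i\le kn .
$$

The errors of one unit enter at most $K_{\max}^2+1$ terms. One shock enters the errors of at most $K_{\max}^2+1$ units. These counts give the two bounds.

**The networks for (b) and (c).** Take $w=2$ for (b) and $w=q$ for (c). Order $\mathcal I=[w]^2$ lexicographically. Call $(a,b)\in\mathcal I^2$ a *cell* and $\{a\}\times\mathcal I$ a *line*.

For (b), declare all cells linked. For (c), link $(a,b)$ to itself, to $(b,a)$, and to $(a,b')$ whenever $b$ and $b'$ are consecutive. In both cases:

- each cell is linked to at most 16 cells;
- each line is connected under links;
- any two lines contain a linked pair of cells.

Build a block from four kinds of unit.

1. *Holders* $(a,b,z)$, with $z=(z_1,z_2)\in[q]^2$. The $q$ holders that share $(a,b,z_1)$ form a *row*.
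2. *Connectors*, one for each unordered pair of distinct rows in linked cells. A connector is joined to the $2q$ holders in its two rows.
3. *Relays* $(a,b_1,z,t)$, with $b_1\in[w]$ and $t\in[q]$. A relay is joined to the holders $(a,(b_1,b_2),z)$ for $b_2\in[w]$.
4. *Readers* $(a,z,t,u)$, with $u\in[q]$. A reader is joined to the relays $(a,b_1,z,t)$ for $b_1\in[w]$.

There are $w^4q^2$ holders, at most $8w^4q^2$ connectors, $w^3q^3$ relays and $w^2q^4$ readers. The block thus has between $w^2q^4$ and $11w^2q^4$ units, and readers make up at least $1/11$ of it.

Holders have degree between $2q-1$ and $17q$. Connectors have degree $2q$, relays $w+q$, and readers $w$. In particular, only readers have degree $w$. Holders in linked cells are within distance two. The network consists of $J$ disjoint blocks.

**Covariates.** Blocks are independent, and each has a secret bit $x$. Given $x$, independently for each $a$, draw bits $(s_{ab})_{b\in\mathcal I}$ uniformly subject to $\sum_bs_{ab}\equiv x\pmod2$.

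Every holder in cell $(a,b)$ has covariate $s_{ab}$. The $q$ readers that share $(a,z,t)$ receive one common fresh fair bit. Each relay and each connector receives its own fresh fair bit.

A set of shares containing no complete line is uniform and independent of $x$. Lines have $w^2\ge4$ cells, so every covariate is a fair bit, and any two covariates are equal or independent. Covariances are therefore nonnegative.

To check the range, let $\operatorname{dist}(S,T)\ge3$ within a block. Let $\mathcal S$ and $\mathcal T$ be the sets of cells met by the holders in $S$ and $T$. No cell of $\mathcal S$ is linked to a cell of $\mathcal T$.

As in (6), the joint mass function of the shares on $\mathcal S\cup\mathcal T$ depends only on the complete lines it contains. Each such line is connected, so it lies wholly in $\mathcal S$ or wholly in $\mathcal T$. Any two lines are linked, so all of them lie on the same side. The mass function therefore factorizes. Each remaining bit is held by a set of diameter at most two, which cannot meet both $S$ and $T$. This proves Assumption 1.

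In case (b), all holders of a block are at pairwise distance at most two. The whole vector of shares is then a single shock, so the errors are shock-generated.

**Exposures and outcomes.** Use (4), for which Lemma 2 gives Assumption 2. Since $q$ is even:

- a connector has $g_i=0$;
- a relay has $g_i\equiv\sum_{b_2}s_{a,(b_1,b_2)}\pmod 2$;
- for a holder or reader, $g_i$ depends only on the fresh bits of relays and connectors.

For a unit that is not a reader, $(A_i^s,L_i^s)$ thus involves at most $w<w^2$ shares. Its law does not depend on $x$. For a reader,

$$
2\sum_{j\in F_i}A_j=2\sum_{j\in F_i}N_j+\sum_{j\in F_i}g_j+\sum_{j\in F_i}\frac{V_j}{w+q}.
$$

The last sum lies in $(0,1)$, and the middle sum has the parity of $x$. Hence $m(A_i^{s\circ d},L_i^s)=\operatorname{sgn}(N_i+1)(-1)^x$.

**Two hypotheses.** Under $\mathsf P_\pm$, let the $J$ secrets be independent with $\mathbb E(-1)^x=\pm\eta$, where $\eta=1/(2\sqrt J)$.

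The ratio $r$ is the same under both hypotheses. At degrees other than $w$, the laws of the summaries do not change. At degree $w$, the secret is a function of $A_i^s$ that the policy preserves. Changing the hypothesis therefore multiplies the natural and shifted densities by the same positive factor.

The parameters differ by at least $2\kappa\eta/11$. The Kullback–Leibler divergence between the laws of the secrets is

$$
J\eta\log\frac{1+\eta}{1-\eta}\le\frac{2J\eta^2}{1-\eta^2}\le\frac23 .
$$

By Pinsker's inequality, the total variation distance is less than $0.58$. Then (5) gives risk at least $0.42\,\kappa^2/(484J)>10^{-4}/J$. ∎

## S4. Proofs for the corollaries and the example

**Corollary 1.** For (a), take $\Sigma$ equal to one on the block of the $s$ units and equal to the identity elsewhere.

For (b), feasible matrices satisfy $|\Sigma_{ij}|\le1$, and $|B_6(i)|\le2K^6$. This gives the upper bound. For the lower bound, put

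$$
q=\min(\lfloor K/2\rfloor,\lfloor n^{1/6}\rfloor)\ge\tfrac13\min(K,n^{1/6}).
$$

If $q=1$, a path has $\tau_6\ge1/n=q^6/n$. If $q\ge2$, take $\lfloor n/q^6\rfloor$ copies of the undirected de Bruijn graph on words in $[q]^6$. Each copy has maximum degree at most $2q$ and diameter at most six. Attach any remaining units as a path at a constant word, whose degree is at most $2q-2$. A block-diagonal $\Sigma$ gives $\tau_6\ge\lfloor n/q^6\rfloor q^{12}/n^2\ge q^6/(2n)$.

For (c), with probability tending to one the graph is connected and $K_{\max}\le2n^\alpha$. The first claim then follows from (b). For the second, we use the theorem of Bollobás (1981): for fixed $t\ge2$, the graph $G(n,p)$ has diameter at most $t$ with probability tending to one if $p^tn^{t-1}-2\log n\to\infty$. Apply it with $t=6$ and use (a). ∎

**Corollary 2.** Every law of $X$ has range six on this network, so step 1 of Section S2 applies to all of them. Under $\mathsf P_0$, let $X$ be uniform on $\mathbb F_p^n$. Then $U$ is uniform, all errors are independent, and $\psi_n=0$.

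Let $\mathsf P_1$ be the equal mixture of $\mathsf P_0$ and the law with $X=(1,\dots,1)$. By (8), its parameter is $\kappa\lambda/2>0.2$. Since $\mathsf P_0\le2\mathsf P_1$, the interval misses $\kappa\lambda/2$ with $\mathsf P_0$-probability at most $0.1$. It misses zero with $\mathsf P_0$-probability at most $0.05$. ∎

**Corollary 3.** The upper bound follows from $|\Sigma_{ij}|\le1$. For the lower bound, let $v_i$ be the indicator vector of $B_3(i)$, scaled to unit length. These vectors have a feasible Gram matrix. Projecting $\sum_iv_i$ onto the constant unit vector gives $\|\sum_iv_i\|^2\ge n\min_i|B_3(i)|$.

Now let $\mathbf F$ be $K$-regular with girth at least 19. Then $|B_3(i)|\ge K(K-1)^2\ge K^3/4$, so it remains to bound $\tau_6$ from above. Take optimal unit vectors $v_i$ and put

$$
a_t=\frac1n\sum_{\operatorname{dist}(i,j)=t}v_i^\top v_j,\qquad\text{so that}\qquad n\tau_6=\sum_{t=0}^6a_t .
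$$

Let $c_t(j,k)$ be the number of units at distance $t$ from both $j$ and $k$. By Cauchy–Schwarz,

$$
a_t^2\le\frac1n\sum_i\Big\|\sum_{j:\operatorname{dist}(i,j)=t}v_j\Big\|^2=\frac1n\sum_{j,k}c_t(j,k)\,v_j^\top v_k .
$$

Only pairs with $\operatorname{dist}(j,k)\le6$ contribute. For such a pair and a unit $i$ counted by $c_t(j,k)$, the three geodesics have at most 18 edges in total, so they form a tree. Hence $\operatorname{dist}(j,k)=2l$ with $l\le\min(t,3)$, and $i$ branches off at the midpoint, at distance $t-l$ from it.

By regularity and the girth condition, $c_t(j,k)$ depends only on $t$, $l$ and $K$, and it is at most $K^{t-l}$. Therefore

$$
a_t^2\le\sum_{l=0}^{\min(t,3)}K^{t-l}|a_{2l}| .
$$

With $\beta=\max_{t\le6}K^{-t/2}|a_t|$, this gives $\beta^2\le4\beta$. So $\beta\le4$ and $n\tau_6\le28K^3$. ∎

**Example 1.** The covariates are identically distributed, nonnegatively correlated and shock-generated. Overlap follows as in Lemma 2, because shifting a Cauchy law by its scale multiplies its density by less than 3.

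The neighbor average of the exposures is $K^{-3/2}(\mathbf F^3\xi)_i+C_i$, where $C_i$ is standard Cauchy and independent of $\xi$. The Gaussian part has mean $K^{3/2}\theta$ and variance $\sigma^2=K^{-3}(\mathbf F^6)_{ii}$. Closed walks of length six trace out trees, so their number is the same at every unit and lies between $K^3$ and $5K^3$. Thus $\sigma^2\in[1,5]$, and

$$
\psi_n=H(1+K^{3/2}\theta),\qquad H(t)=\mathbb E\tanh(t+\sigma Z+C),
$$

where $Z$ is standard normal and $C$ is an independent standard Cauchy variable.

The derivative $H'(t)$ is positive and continuous in $(t,\sigma)$. It is therefore bounded below on $[1,2]\times[1,\sqrt5]$. Compare $\theta=0$ with $\theta=\min(n^{-1/2},K^{-3/2})$. The laws of $\xi$ have total variation distance at most $2\Phi(1/2)-1<0.39$, and (5) gives the claim. ∎
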